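# The Intrinsic Monomial Complexity of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ReLU network is a tropical quotient of two signomials. The least number of monomials in such a quotient measures the complexity of the network independently of any representation. We determine the exponential order of this number for two families of networks with independent Gaussian parameters. In both, composing the layers and pruning redundant monomials gives a nearly minimal expression.

The first family consists of tapered networks with high-dimensional input, $N$ hidden neurons, and $w_L\ge N^{3/4}$ neurons in the last hidden layer. With high probability the minimum is $2^{N-w_L/2+O(N^{0.99})}$. Depth can therefore nearly square the number of monomials without adding neurons or linear regions. The second family consists of networks of large constant width $w$, depth at most $w^{1/100}$, and arbitrary input dimension. Here the expected size of the pruned expression is at most the expected minimum raised to the power $1+O(1/\log w)$. In fixed input dimension the two expectations agree up to a constant factor.

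The main tool is a deterministic rigidity theorem for generic networks whose weight matrices satisfy an incoherence condition.

## 1 Introduction

A ReLU network computes a continuous piecewise linear function $f$. Such a function is a difference $p-q$ of two maxima of affine functions, written $p\oslash q$ in tropical notation (Zhang et al., 2018). The affine functions are the *monomials* of the expression, and their number governs the cost of computing with it.

Lezeau et al. (2024) develop a symbolic framework around these expressions. They compose the layers of a network, discard redundant monomials, and count those that remain. In their experiments, deeper networks retain more monomials than shallow ones with equally many neurons. They caution that the count depends on the representation, since pruning need not produce a minimal one, and they propose the study of minimal representations as a next step.

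Two questions follow. How much smaller than the pruned expression can the best expression be? And does the effect of depth survive minimization over all representations?

Counting linear regions answers neither question. An expression with $s$ and $t$ monomials has at most $st$ linear regions, so a network with $R$ linear regions needs at least $2\sqrt R$ monomials. With $N$ neurons this bound never exceeds $2^{N/2+1}$, while the pruned expression can have about $2^N$ monomials. We close this quadratic gap for random networks in the regimes described below.

**Contributions.** Write $\mu(f)$ for the least number of monomials in a representation of $f$, and $\hat\mu(f)$ for the number in the pruned layerwise expression.

- **Rigidity.** Theorem 10 bounds the size of *every* representation of a generic network with incoherent weight matrices. It shows that one monomial can account for only subexponentially many activation patterns of a certain kind, which we call anchored.

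- **Tapered networks.** Theorem 14 concerns Gaussian networks that satisfy an explicit tapering condition on the input dimension and widths, with $w_L\ge N^{3/4}$. With high probability, both $\mu$ and $\hat\mu$ equal $2^{N-w_L/2+O(N^{0.99})}$. For input dimension at least $N$, the leading exponent is $N/2$ for one hidden layer, $3N/4$ for two equal layers, and $N$ when the second layer has about $N^{3/4}$ neurons.

- **Every input dimension.** Theorem 17 concerns Gaussian networks of large constant width $w$ and depth $L\le w^{1/100}$. It gives $\log\mathbb E\hat\mu\le(1+O(1/\log w))\log\mathbb E\mu$, uniformly in the input dimension. It also gives $\mathbb E\mu\ge(\mathbb ER)^{1-o(1)}$ as $L$ grows in this range, in place of the square-root bound.

Section 2 fixes notation and proves the upper bound. Section 3 proves the rigidity theorem, Section 4 applies it to Gaussian networks, and Section 5 discusses what remains open.

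**Related Work.** Tran and Wang (2024) find minimal tropical representations in one variable and for conewise linear functions in two variables. Hertrich et al. (2023) give general upper bounds on the size of a decomposition into convex functions. The closest work is that of Brandenburg et al. (2025), who describe the decompositions compatible with a prescribed polyhedral complex and, in that setting, identify the minimal one for networks with one hidden layer. Our lower bounds concern several hidden layers and do not restrict where $p$ and $q$ may bend. For random networks, Hanin and Rolnick (2019) bound the expected number of activation regions, and Özkan and Hirsch (2026) study the expected size of their boundaries. These quantities do not determine $\mu$.

Several ingredients of our proofs come from elsewhere. Twisted boundaries were used to obstruct small convex decompositions by Chazelle (1984). The passage to a spread subfamily is familiar from work on sunflowers (Alweiss et al., 2021). Isolating the linear part of a Gaussian rounding map is familiar from Grothendieck's inequality (see Alon and Naor, 2006). Our face count combines the sign symmetrization of Wendel (1962), used for ReLU networks by Hanin and Nica (2020), with the theorem of Zaslavsky (1975).

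## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Activation Regions of Neural Networks

A *network* with input dimension $n$ and hidden widths $w_1,\dots,w_L$ is given by
$$
z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}(z_l)_++b_{l+1},\qquad f(x)=\langle u,(z_L)_+\rangle+b_{L+1}.
$$
It has $N=w_1+\dots+w_L$ neurons. A neuron $\nu$ *vanishes* at $x$ if its preactivation $z_\nu(x)$ is zero.

A *pattern* is a vector $\sigma\in\{\pm1\}^N$. The neurons with $\sigma_\nu=1$ are *active*, and $\sigma$ is *live* if every layer has an active neuron. Replacing each ReLU by the identity at active neurons and by zero elsewhere turns the preactivations into affine functions $z^\sigma_\nu$. Each depends only on the signs in earlier layers. The *activation region* of $\sigma$ is
$$
C_\sigma=\{x:\sigma_\nu z_\nu^\sigma(x)>0\text{ for all }\nu\},
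$$
and $z_\nu=z_\nu^\sigma$ on its closure.

The *sensitivity* of a neuron is $\beta_\nu^\sigma=u_\nu$ in the last layer, and in layer $l<L$ it is
$$
\beta^\sigma_\nu=\sum_{\nu'\text{ active in layer }l+1}(W_{l+1})_{\nu'\nu}\,\beta^\sigma_{\nu'}. \tag{1}
$$
If $\nu$ is the only neuron vanishing at $x\in\overline{C_\sigma}$, then near $x$
$$
f=(\text{an affine function})+\beta^\sigma_\nu\,(z^\sigma_\nu)_+. \tag{2}
$$

**Definition 1.** A network is *generic* if, for every $\sigma$, any collection of the functions $z^\sigma_\nu$ with a common zero has linearly independent gradients. A network is *Gaussian* if its parameters are independent centered Gaussians with positive variances, and the variance is constant within each $W_l$.

A Gaussian network is almost surely generic. Indeed, given the weights, the vector $(z_\nu^\sigma(0))_\nu$ is a unitriangular linear image of the biases, so it has a density. Functions with dependent gradients can have a common zero only if this vector satisfies a nontrivial linear equation. The sensitivities of a live pattern are nonzero polynomials in the weights, so they are almost surely nonzero.

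Let $A$ be the number of nonempty activation regions. The number $R$ of linear regions of a generic network is at most $A$. Let $\mathcal N^\pm$ consist of all neurons in the first $L-1$ layers, together with the last-layer neurons satisfying $\pm u_\nu>0$. Let $A^\pm$ be the number of distinct restrictions to $\mathcal N^\pm$ of patterns with $C_\sigma\neq\varnothing$.

### 2.2 Tropical Expressions and Their Monomials

A *signomial* is a maximum of finitely many affine functions with real coefficients, called its monomials. Its linear regions are convex polyhedra, one for each non-redundant monomial. A *representation* of $f$ is an identity $f=p-q$ on $\mathbb R^n$ in which $p$ and $q$ are signomials.

**Definition 2.** The *intrinsic monomial complexity* $\mu(f)$ is the least total number of monomials in a representation of $f$. We write $s(f)$ for the least number of monomials of $p$ over all representations, and $t(f)=s(-f)$ for the corresponding minimum for $q$.

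We compose the layers by the recursion of Zhang et al. (2018). Write $W=W^+-W^-$ for the entrywise positive and negative parts. Starting from $P_0=x$ and $Q_0=0$, set
$$
Q_l=W_l^-P_{l-1}+W_l^+Q_{l-1},\qquad P_l=\max\{W_l^+P_{l-1}+W_l^-Q_{l-1}+b_l,\ Q_l\}.
$$
These are vectors of signomials, and $P_l-Q_l=(z_l)_+$. The *layerwise expression* of $f$ is
$$
p=\langle u^+,P_L\rangle+\langle u^-,Q_L\rangle+b_{L+1},\qquad q=\langle u^-,P_L\rangle+\langle u^+,Q_L\rangle.
$$
Let $\hat\mu(f)$ be its total number of non-redundant monomials.

**Proposition 3.** *Every generic network satisfies $s(f)+t(f)\le\mu(f)\le\hat\mu(f)\le A^++A^-$.*

*Proof.* Only the last inequality needs an argument. We have
$$
p=\langle u^++u^-,Q_L\rangle+\langle u^+,(z_L)_+\rangle+b_{L+1}.
$$
By induction, $Q_L$ is a linear function of $x,(z_1)_+,\dots,(z_{L-1})_+$. So $p$ is affine on each $C_\sigma$, with an affine map that depends only on $\sigma|_{\mathcal N^+}$. The union of the activation regions is dense, so every non-redundant monomial of $p$ arises in this way. The same argument applies to $q$. ∎

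### 2.3 Three Classical Results

Let $g$ be a standard Gaussian vector.

- **Sudakov's inequality** (Ledoux and Talagrand, 1991, Chapter 3). If $v^1,\dots,v^m$ have pairwise Euclidean distances at least $\Delta$, then $\mathbb E\max_k\langle v^k,g\rangle\ge c\Delta\sqrt{\log m}$.

- **Mehler's formula and hypercontractivity** (Janson, 1997, Chapters 4 and 5). Let $\phi=\sum_{d\ge0}\phi^{(d)}$ be the orthogonal Hermite expansion of a square-integrable function, and let $g'$ be an independent copy of $g$. For $0\le\lambda\le1$ and $r\ge2$,
$$
\mathbb E\big[\phi(\lambda g+\sqrt{1-\lambda^2}\,g')\mid g\big]=\sum_d\lambda^d\phi^{(d)}(g),\qquad \|\phi^{(d)}\|_{L^r}\le(r-1)^{d/2}\|\phi^{(d)}\|_{L^2}.
$$

- **Zaslavsky's theorem** (Zaslavsky, 1975), in a special case. Suppose that every nonempty intersection of $k$ hyperplanes of an affine arrangement has codimension $k$. Then the number of chambers equals the number of subfamilies with nonempty intersection, including the empty subfamily.

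## 3 Rigidity of Tropical Representations

If $f=p-q$, then $f$ is concave on each linear region of $p$. Such a region therefore cannot cross a wall along which $f$ bends convexly. The walls of one layer are themselves bent by the neurons of the preceding layer. We will show that a convex set cannot lean on many of these walls at once in many different activation regions.

### 3.1 Walls

**Lemma 4.** *Let $f=p-q$ be a representation of a generic network, and let $K$ be a linear region of $p$.*

1. *All patterns $\sigma$ with $C_\sigma\cap\operatorname{int}K\ne\varnothing$ agree on the last-layer neurons with $u_\nu>0$.*
2. *Let $x$ lie in the closure of $C_\sigma\cap\operatorname{int}K$, and let $Z$ be the set of neurons vanishing at $x$. If $\beta_\nu^\sigma>0$ for all $\nu\in Z$, then $\sigma_\nu z^\sigma_\nu\ge0$ throughout $K$ for all $\nu\in Z$.*

*Proof.* By genericity, the points where two neurons vanish lie in a finite union $\Sigma$ of affine subspaces of codimension two. Removing $\Sigma$ from a convex open set leaves a connected dense subset. Since $f$ is concave on $K$, formula (2) shows that no neuron vanishes with positive sensitivity at a point of $\operatorname{int}K\setminus\Sigma$. This proves the first assertion.

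For the second, put $\Gamma=\{y:\sigma_\nu z_\nu^\sigma(y)>0\text{ for all }\nu\in Z\}$. Choose an open ball $D$ around $x$ with $D\cap\Gamma=D\cap C_\sigma$. The connected set $(D\cap\operatorname{int}K)\setminus\Sigma$ meets $\Gamma$ and, by the previous paragraph, avoids its boundary. Hence $D\cap K\subseteq\overline\Gamma$. Now $K$ is convex and contains $x$, and $\overline\Gamma$ is a cone with apex $x$. It follows that $K\subseteq\overline\Gamma$. ∎

Every $x\in\overline{C_\sigma}$ lies in the closure of $C_\sigma\cap\operatorname{int}K$ for some $K$, because $p$ has finitely many linear regions and their interiors have dense union. We say that such a region $K$ *serves* $(\sigma,x)$.

### 3.2 Convex Families of Sign Vectors

Comparing the inequalities of Lemma 4 at two points will lead to the following condition.

**Definition 5.** Let $M$ be a $j\times m$ matrix. A family $\mathcal F\subseteq\{\pm1\}^m$ is *$M$-convex* if there are vectors $y^\tau\in\mathbb R^m_{>0}$, for $\tau\in\mathcal F$, such that
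$$
\sum_{i:\ \sigma_i\ne\tau_i}M_{\nu i}\,y_i^\tau\ge0\qquad\text{for all }\sigma,\tau\in\mathcal F\text{ and all rows }\nu. \tag{3}
$$
The matrix is *$(\delta,h)$-incoherent* if, after multiplying it by a positive scalar and deleting at most $h$ columns, all remaining columns $i$ and all remaining $k\ne i$ satisfy
$$
\Big|\frac1j\sum_\nu M_{\nu i}\Big|\le\delta,\qquad \Big|\frac1j\sum_\nu M_{\nu i}\operatorname{sgn}M_{\nu k}\Big|\le\delta,\qquad \frac12\le\frac1j\sum_\nu|M_{\nu i}|\le1. \tag{4}
$$
Here $\operatorname{sgn}0=1$.

**Example 6.** Let $M$ be a single row with $m/2$ positive and $m/2$ negative entries. Fixing the signs in the negative columns gives an $M$-convex family of size $2^{m/2}$. So one wall allows exponentially large families. We will see that many incoherent walls do not.

The vectors $y^\tau$ are arbitrary, and their entries may have very different scales. The next lemma is uniform over all such choices. For an integer $w\ge2$, write $\Lambda=\log_2(2w)$. Call a nonempty family $\mathcal F\subseteq\{\pm1\}^U$ *$\theta$-spread* if, for every $S\subseteq U$, any prescribed signs on $S$ occur in at most a fraction $e^{-\theta|S|}$ of its members.

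**Lemma 7.** *Let $1\le|U|\le w$ and $0<\theta\le1$, and let $\mathcal F\subseteq\{\pm1\}^U$ be $\theta$-spread. For each $\tau\in\mathcal F$, let $v^\tau\in\mathbb R^U$ satisfy $\|v^\tau\|_1=1$ and $\tau_iv^\tau_i\ge0$ for all $i$. Then*
$$
\mathbb E\max_{\tau\in\mathcal F}\langle v^\tau,g\rangle\ge\gamma:=c_0\theta^2/\Lambda^2,
$$
*where $c_0\in(0,1]$ is an absolute constant.*

*Proof.* Sort the entries of $v^\tau$ by decreasing absolute value, and divide the positions into at most $\Lambda$ dyadic blocks $[r,2r)$. Some block has mass at least $1/\Lambda$. For that $r$ there is a set $S_\tau$ of $r$ coordinates on which $|v^\tau_i|\ge\eta:=1/(r\Lambda)$. Fix a value of $r$ that works for at least a fraction $1/\Lambda$ of $\mathcal F$, and call these members *eligible*.

Suppose first that $\theta r<4\log\Lambda$. Then $\eta\ge\theta/(4\Lambda^2)$. Take an eligible $\tau$ and a coordinate $i\in S_\tau$. By spreadness, some $\sigma\in\mathcal F$ has $\sigma_i\neq\tau_i$, and then $\|v^\sigma-v^\tau\|_2\ge\eta$. Sudakov's inequality for these two vectors gives the claim.

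Now suppose that $\theta r\ge4\log\Lambda$, and put $\kappa=\theta^2/16$. If $\tau$ is eligible and $\|v^\sigma-v^\tau\|_2<\eta\sqrt{\kappa r}$, then $\sigma$ differs from $\tau$ in fewer than $\kappa r$ coordinates of $S_\tau$. The fraction of such $\sigma$ in $\mathcal F$ is at most
$$
e^{-\theta r}\sum_{k\le\kappa r}\binom rk\le e^{-\theta r}(e/\kappa)^{\kappa r}\le e^{-\theta r/2},
$$
since $\kappa\log(e/\kappa)\le2\sqrt\kappa$. Greedy selection among the eligible members yields at least $e^{\theta r/2}/\Lambda\ge e^{\theta r/4}$ vectors at pairwise distances at least $\eta\sqrt{\kappa r}$. Sudakov's inequality gives the lower bound $c\eta\sqrt{\kappa r}\sqrt{\theta r}\ge c\theta^{3/2}/\Lambda$. ∎

**Proposition 8.** *Let $M$ be $(\delta,h)$-incoherent with at most $w$ columns. Every nonempty $M$-convex family satisfies*
$$
\log_2|\mathcal F|\le h+C(\delta\Lambda^9)^{1/8}w.
$$

*Proof.* Suppose that $|\mathcal F|>2^he^{\theta w}$ for some $\theta>0$. Then $\theta\le1$, and it suffices to prove $\theta^8\le C\delta\Lambda^9$. Scale $M$ as in (4). For each row we construct a random pair $(\sigma,\tau)$ that tends to disagree where that row is negative.

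*Step 1: a spread subfamily.* Consider all ways of prescribing signs on a set $T$ of coordinates that contains the deleted columns. Let $\mathcal F'$ be the subfamily with the prescribed signs, and choose the prescription to maximize $|\mathcal F'|e^{\theta|T|}$. The maximum exceeds $e^{\theta w}$, so $|\mathcal F'|>1$ and the complement $U$ of $T$ is nonempty. By maximality, $\mathcal F'$ is $\theta$-spread on $U$.

From now on all coordinates range over $U$. For $\tau\in\mathcal F'$, let $v^\tau$ be the vector $(\tau_iy_i^\tau)_{i\in U}$ normalized in $\ell^1$. Condition (3) becomes
$$
\sum_iM_{\nu i}\big(|v_i^\tau|-\sigma_iv_i^\tau\big)\ge0\qquad(\sigma,\tau\in\mathcal F'). \tag{5}
$$

*Step 2: two rounding maps.* Let $v(g)$ be a vector $v^\tau$ maximizing $\langle v^\tau,g\rangle$, with ties broken in a fixed order, and put $d_i=\mathbb E[v_i(g)g_i]$. Almost everywhere, $v$ is the gradient of a convex function. So $v_i$ is nondecreasing in $g_i$, and $d_i\ge0$. Lemma 7 gives $\sum_id_i\ge\gamma$.

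Next let $\sigma(g)\in\mathcal F'$ maximize $\sum_id_i\sigma_ig_i$, and put $\alpha_{ik}=\mathbb E[\sigma_i(g)g_k]$. The same monotonicity gives $d_i\alpha_{ii}\ge0$. Lemma 7, applied to the vectors $(d_i\sigma_i)_i/\sum_kd_k$, gives
$$
\sum_id_i\alpha_{ii}\ge\gamma^2. \tag{6}
$$
By Bessel's inequality, $\sum_k\alpha_{ik}^2\le1$ for every $i$.

*Step 3: one coupling for each row.* Put $\lambda=\gamma^2/(16\Lambda)$ and $\varepsilon_{\nu k}=\operatorname{sgn}M_{\nu k}$. With $g'$ an independent copy of $g$, define
$$
g_k^\nu=\lambda\varepsilon_{\nu k}g_k+\sqrt{1-\lambda^2}\,g'_k.
$$
Mehler's formula gives
$$
\mathbb E[\sigma_i(g^\nu)\mid g]=\bar\sigma_i+\lambda\sum_k\varepsilon_{\nu k}\alpha_{ik}g_k+\rho_{\nu i}(g),
$$
where $\bar\sigma_i=\mathbb E\sigma_i(g)$ does not depend on $\nu$. By hypercontractivity,
$$
\|\rho_{\nu i}\|_{L^\Lambda}\le\sum_{d\ge2}(\lambda\sqrt\Lambda)^d\le2\lambda^2\Lambda.
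$$

Substitute $\sigma(g^\nu)$ and $v(g)$ in (5), take expectations, and average over the rows. Writing $G_{ik}=\frac1j\sum_\nu M_{\nu i}\varepsilon_{\nu k}$, we obtain
$$
\lambda\sum_iG_{ii}\alpha_{ii}d_i\le\sum_i\Big(\frac1j\sum_\nu M_{\nu i}\Big)\mathbb E\big[|v_i|-\bar\sigma_iv_i\big]-\mathbb E\sum_iv_ie_i, \tag{7}
$$
where
$$
e_i=\lambda\sum_{k\ne i}G_{ik}\alpha_{ik}g_k+\frac1j\sum_\nu M_{\nu i}\rho_{\nu i}.
$$

By (4) and (6), the left side of (7) is at least $\lambda\gamma^2/2$. Since $\|v\|_1=1$, the first term on the right is at most $2\delta$. Condition (4) also gives $\|e_i\|_{L^\Lambda}\le\lambda\delta\sqrt\Lambda+2\lambda^2\Lambda$. Therefore
$$
\mathbb E\Big|\sum_iv_ie_i\Big|\le\mathbb E\max_i|e_i|\le w^{1/\Lambda}\max_i\|e_i\|_{L^\Lambda}\le2\lambda\delta\sqrt\Lambda+4\lambda^2\Lambda\le\delta+\frac{\lambda\gamma^2}4.
$$
Hence $\lambda\gamma^2/4\le3\delta$, that is, $\gamma^4\le192\,\delta\Lambda$. Since $\gamma=c_0\theta^2/\Lambda^2$, this is the required bound. ∎

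### 3.3 A Lower Bound for Every Representation

**Definition 9.** A pattern $\sigma$ is *$j$-anchored* if there is a point $x\in\overline{C_\sigma}$ with two properties:

- exactly $j$ neurons vanish at $x$ in each of the layers $2,\dots,L$, and none in the first layer;
- each vanishing neuron has $\sigma_\nu=-1$ and $\beta^\sigma_\nu>0$.

Let $B_j$ be the number of distinct restrictions of $j$-anchored patterns to $\mathcal N^+$.

**Theorem 10 (Rigidity).** *Let $f$ be a generic network with all hidden widths at most $w$. Suppose that any $j$ rows of any one of $W_2,\dots,W_L$ form a $(\delta,h)$-incoherent matrix. Then*
$$
s(f)\ge2^{-(L-1)H}B_j,\qquad\text{where } H=j\log_2w+h+C(\delta\Lambda^9)^{1/8}w.
$$

*Proof.* Fix a representation $f=p-q$. For each of the $B_j$ restrictions, choose an anchored pattern $\sigma$, a point $x_\sigma$ as in Definition 9, and a linear region of $p$ serving $(\sigma,x_\sigma)$. Group the chosen patterns according to this region $K$ and the set $Z$ of neurons vanishing at $x_\sigma$. For each $K$ there are at most $w^{j(L-1)}$ groups.

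Fix a group and a layer $l<L$. Consider members $\sigma,\tau$ with the same signs in the layers before $l$, so that $z_l^\sigma=z_l^\tau$. Let $\nu\in Z$ belong to layer $l+1$. Since $x_\tau\in K$ and $\sigma_\nu=-1$, Lemma 4 gives $z_\nu^\sigma(x_\tau)\le0$. Also $z_\nu^\tau(x_\tau)=0$. Subtracting,
$$
0\le z^\tau_\nu(x_\tau)-z_\nu^\sigma(x_\tau)=\sum_{i\text{ in layer }l:\ \sigma_i\ne\tau_i}(W_{l+1})_{\nu i}\,|z_i(x_\tau)|.
$$
Neurons in $Z$ do not occur in this sum, because they are inactive throughout the group. Set $y_i^\tau=|z_i(x_\tau)|>0$ for $i\notin Z$, and $y_i^\tau=1$ for $i\in Z$. This is condition (3) for the matrix $M$ formed by the $j$ rows of $W_{l+1}$ indexed by $Z$.

Thus, once the signs before layer $l$ are fixed, the sign vectors occurring in layer $l$ form an $M$-convex family. By Proposition 8 there are at most $2^Hw^{-j}$ of them. Apply this for $l=1,\dots,L-1$. The remaining signs on $\mathcal N^+$ are determined by $K$, by Lemma 4. So each $K$ accounts for at most $2^{(L-1)H}$ of the chosen patterns. ∎

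**Corollary 11.** *Let $w$ be sufficiently large and let $j=\lceil\sqrt w\rceil$. A Gaussian network with hidden widths at most $w$ satisfies*
$$
s(f)\ge2^{-Lw^{0.98}}B_j
$$
*with probability at least $1-L\exp(-w^{13/12}/4)$.*

*Proof.* Put $\delta=w^{-1/6}$ and $k=\lceil w^{11/12}\rceil$. Fix $j$ rows of one weight matrix, scaled to have unit variance. Call a column, or a pair of columns, *bad* if it violates the corresponding condition in (4).

The first two averages in (4) are centered Gaussians of variance $1/j$. The third has mean $\sqrt{2/\pi}$ and is $j^{-1/2}$-Lipschitz in the entries. By Gaussian concentration, a given column or pair is bad with probability at most $4\exp(-w^{1/6}/2)$.

Events on disjoint sets of columns are independent. So the probability that some choice of $j$ rows has $k$ disjoint bad columns or pairs is at most
$$
w^j\big(4w^2e^{-w^{1/6}/2}\big)^k\le\exp(-w^{13/12}/4).
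$$
Outside this event, deleting a maximal disjoint collection of bad columns and pairs shows that any $j$ rows are $(\delta,2k)$-incoherent. Take a union bound over the layers and apply Theorem 10, in which $H=w^{47/48+o(1)}\le w^{0.98}$. ∎

## 4 Monomial Complexity of Gaussian Networks

Proposition 3 bounds the number of monomials from above by $A^++A^-$, and Corollary 11 bounds it from below in terms of $B_j$. It remains to show that anchored patterns are plentiful.

### 4.1 Counting Faces

Let $\sigma$ be a pattern with active set $S_l$ in layer $l$. For a set $I$ of neurons, let $I_{>l}$ be its part in the layers after $l$. Call $(\sigma,I)$ *admissible* if
$$
|I|\le n\qquad\text{and}\qquad|I_{>l}|\le|S_l\setminus I|\quad(1\le l<L). \tag{8}
$$

In this subsection we condition on $u$. Let $J$ and $\Omega$ be disjoint sets of neurons whose union contains the first $L-1$ layers. Extend each $\sigma\in\{\pm1\}^\Omega$ by $-1$ on $J$. This determines all the functions $z^\sigma_\nu$ and the condition (8). Define
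$$
F_\sigma=\{x:z^\sigma_\nu(x)=0\text{ for }\nu\in J,\quad\sigma_\nu z^\sigma_\nu(x)>0\text{ for }\nu\in\Omega\}.
$$

**Lemma 12.** *In a Gaussian network,*
$$
\mathbb P(F_\sigma\ne\varnothing)=2^{-|\Omega|}\,\#\{I\subseteq\Omega:(\sigma,I\cup J)\text{ is admissible}\}.
$$

*Proof.* We first check that, almost surely, the gradients of the $z_\nu^\sigma$ with $\nu\in I$ are independent exactly when (8) holds. Necessity follows because all gradients after layer $l$ lie in the span of those indexed by $S_l$.

For sufficiency, choose $T_l\subseteq S_l\setminus I$ of size $|I_{>l}|$. Let $T_L=\varnothing$, and let $T_0$ consist of $|I|$ input coordinates. Match $T_{l-1}$ bijectively with the neurons of $T_l\cup I$ in layer $l$. Give the matched connections weight one and all others weight zero. The gradients indexed by $I$ are then distinct coordinate vectors. So some maximal minor is a nonzero polynomial in the weights.

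Now keep $\sigma$ fixed and take $\nu\in\Omega$. Negate its incoming weights and its bias, and also its outgoing weights unless it lies in the last layer. This preserves the distribution, negates $z_\nu^\sigma$, and leaves the other $z^\sigma_{\nu'}$ unchanged. Hence all $2^{|\Omega|}$ strict sign vectors of $(z^\sigma_\nu)_{\nu\in\Omega}$ are equally likely to occur on the affine subspace $\{z^\sigma_\nu=0\text{ for }\nu\in J\}$.

The number of sign vectors that do occur is the number of chambers of the induced arrangement. By genericity and Zaslavsky's theorem, this is the number of $I\subseteq\Omega$ for which $I\cup J$ has independent gradients. If the subspace is empty, both numbers are zero. ∎

Call $(J,\Omega)$ a *$j$-frame* if both sets lie in $\mathcal N^+$ and $J$ consists of $3j$ neurons from each layer $2\le l<L$, together with $j$ neurons from layer $L$ when $L\ge2$.

**Lemma 13.** *Let $(J,\Omega)$ be a $j$-frame, and let $\sigma\in\{\pm1\}^\Omega$ be live. Then*
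$$
\mathbb P(\sigma\text{ extends to a }j\text{-anchored pattern})\ge(1-Le^{-j/6})\,\mathbb P(F_\sigma\neq\varnothing).
$$

*Proof.* Let $J'$ be the part of $J$ before the last layer. Reveal all parameters except the outgoing weights of $J'$. These neurons are inactive, so the revealed parameters determine every $z_\nu^\sigma$.

Suppose that $F_\sigma\neq\varnothing$. By genericity it contains a point $x$ at which only the neurons in $J$ vanish. Extend $\sigma$ to the remaining last-layer neurons by their signs at such a point, taking the first possible extension in a fixed order.

The sensitivities of the active neurons are now determined, and they are almost surely nonzero. By (1), the sensitivities of the neurons in $J'$ are conditionally independent, nondegenerate centered Gaussians. By Hoeffding's inequality, with probability at least $1-Le^{-j/6}$, at least $j$ of them are positive in each layer $2\le l<L$. The last-layer neurons in $J$ have positive sensitivity by assumption.

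Retain $j$ neurons of $J$ with positive sensitivity in each of the layers $2,\dots,L$. The gradients indexed by $J$ are independent. So we can move $x$ slightly, keeping the retained neurons at zero and making the rest of $J$ negative. By the same independence, the new point lies in $\overline{C_\sigma}$. It satisfies Definition 9. ∎

### 4.2 Tapered Networks

For $0\le l<L$, set
$$
N_l=w_{l+1}+\dots+w_{L-1}+\tfrac12w_L,
$$
so that $N_0=N-w_L/2$. Call the architecture *tapered* if
$$
n\ge N_0/2\qquad\text{and}\qquad w_l\ge2N_l\quad(1\le l<L). \tag{9}
$$
This holds whenever $n\ge w_1$ and each hidden layer is at most a third as wide as the preceding one. It also holds for two hidden layers of equal width $w$ when $n\ge3w/4$.

**Theorem 14.** *Consider tapered Gaussian networks with $w_L\ge N^{3/4}$. With probability tending to one as $N\to\infty$, uniformly over these architectures and their variances, each of $s(f)$, $t(f)$, $\mu(f)$ and $\hat\mu(f)$ equals*
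$$
2^{\,N-w_L/2+O(N^{0.99})}.
$$

*Proof.* Condition (9) gives $N_{l-1}\ge3N_l$, so $L=O(\log N)$. It also gives $w_l\ge w_L$ for all $l$. With probability tending to one, $u$ has $w_L/2+O(N^{3/5})$ entries of each sign. Condition on such a $u$. Proposition 3 gives $\log_2\hat\mu\le N_0+O(N^{3/5})$.

Let $j=\lceil\sqrt N\rceil$. Choose a $j$-frame in which $\Omega$ has $\lfloor w_L/2-N^{2/3}\rfloor$ last-layer neurons. Then $|J|=O(\sqrt N\log N)$ and $|\Omega|=N_0-O(N^{2/3})$.

Take $\sigma\in\{\pm1\}^\Omega$ and $I\subseteq\Omega$ independently and uniformly at random. By Hoeffding's inequality, with probability $1-o(1)$ the pattern $\sigma$ is live and
$$
\begin{aligned}
|(I\cup J)_{>l}|&\le\tfrac12N_l-\tfrac12N^{2/3}+O(N^{3/5})&&(0\le l<L),\\
|S_l\setminus(I\cup J)|&\ge\tfrac14w_l-O(N^{3/5})&&(1\le l<L).
\end{aligned}
$$
For large $N$, these estimates and (9) make $(\sigma,I\cup J)$ admissible.

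By Lemmas 12 and 13, the fraction of $\sigma\in\{\pm1\}^\Omega$ that extend to anchored patterns has expectation $1-o(1)$. By Markov's inequality this fraction is at least $1/2$ with probability $1-o(1)$, and then $B_j\ge2^{|\Omega|-1}$. Corollary 11 with $w=N$ now gives
$$
\log_2s(f)\ge N_0-O(N^{0.98}\log N)
$$
with probability $1-o(1)$. The same holds for $t(f)$, since $-f$ has the same distribution as $f$. ∎

**Example 15.** Fix a budget of $N$ neurons and an input dimension $n\ge N$. Theorem 14 gives the following values with high probability.

| Hidden widths | Intrinsic monomial complexity |
|---|---|
| $N$ | $2^{N/2+o(N)}$ |
| $N/2,\ N/2$ | $2^{3N/4+o(N)}$ |
| $N-\lceil N^{3/4}\rceil,\ \lceil N^{3/4}\rceil$ | $2^{N-o(N)}$ |

The first network almost surely has $2^N$ linear regions, and neither of the others can have more. Yet moving a vanishing fraction of its neurons into a second layer nearly squares the number of monomials required, in both the numerator and the denominator.

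### 4.3 Networks of Constant Width

When the input dimension is small, the loss in Corollary 11 exceeds the number of activation regions. A direct argument at vertices covers this range.

**Lemma 16.** *Consider a Gaussian network with $L\le w^{1/100}$ hidden layers of sufficiently large width $w$, and with $n\le w/8$. Then*
$$
\mathbb E\,s(f)\ge\frac12\,4^{-n}\binom Nn\ge4^{-n-1}\,\mathbb EA.
$$

*Proof.* Lemma 12, with $J=\varnothing$ and $\Omega$ the set of all neurons, gives $\mathbb EA\le\sum_{i\le n}\binom Ni\le2\binom Nn$. This proves the second inequality.

For the first, let $J$ be any set of $n$ neurons and let $\Omega$ be its complement. By Hoeffding's inequality, at least half of all $\sigma\in\{\pm1\}^\Omega$ have at least $n$ active neurons in every layer. For such a $\sigma$, Lemma 12 gives $\mathbb P(F_\sigma\ne\varnothing)=2^{-|\Omega|}$. On that event $F_\sigma$ is a single point $x\in\overline{C_\sigma}$.

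Take one Gaussian vector $\xi\in\mathbb R^n$, independent of the network, and write $\xi=\sum_{\nu\in J}\lambda_\nu\nabla z_\nu^\sigma$. Call $x$ *good* if $\lambda_\nu>0$ and $\beta^\sigma_\nu>0$ for all $\nu\in J$. These $2n$ numbers are almost surely nonzero.

Since $J$ is inactive, negating the incoming weights and bias of $\nu\in J$ negates $\lambda_\nu$ and preserves the other $2n-1$ numbers. Negating its outgoing weights does the same for $\beta_\nu^\sigma$. Both operations preserve $F_\sigma$ and the distribution. So $x$ is good with conditional probability $4^{-n}$. Different pairs $(J,\sigma)$ give different points, and the expected number of good points is at least $\frac124^{-n}\binom Nn$.

Now take any representation, a good point $x$, and a region $K$ serving $(\sigma,x)$. By Lemma 4, $K$ lies in the cone $\{z_\nu^\sigma\le0\text{ for }\nu\in J\}$. Hence $x$ is the unique maximizer of $\langle\xi,\cdot\rangle$ on $K$. Distinct good points therefore require distinct monomials. ∎

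**Theorem 17.** *There is an absolute constant $C$ with the following property. Let $f$ be a Gaussian network with any input dimension $n\ge1$ and with $L\le w^{1/100}$ hidden layers of sufficiently large width $w$. Then*
$$
\mathbb E\mu\le\mathbb E\hat\mu\le2^{C\min\{n,\ Lw^{0.98}\}}\,\mathbb E\mu. \tag{10}
$$
*Moreover,*
$$
\log\mathbb E\hat\mu\le\Big(1+\frac C{\log w}\Big)\log\mathbb E\mu,\qquad
\log\mathbb ER\le\Big(1+\frac C{\log(2L)}\Big)\log\mathbb E\mu. \tag{11}
$$

*Proof.* By Proposition 3 and symmetry, $\mathbb E\hat\mu\le2\mathbb EA^+\le2\mathbb EA$. If $n\le Lw^{0.98}$, then $n\le w/8$, and Lemma 16 proves (10). Assume now that $n>Lw^{0.98}$. Put $j=\lceil\sqrt w\rceil$ and $k=3jL\le n$.

The conditional expectation $\mathbb E[A^+\mid u]$ is a nondecreasing function of the number of positive entries of $u$. Vectors with at least $w/2$ positive entries therefore contribute at least half of $\mathbb EA^+$. Condition on such a vector. By Lemma 12,
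$$
\mathbb E[A^+\mid u]=2^{-|\mathcal N^+|}\,\#\{\text{admissible pairs }(\sigma,I)\text{ on }\mathcal N^+\}.
$$

Choose a $j$-frame with $J\cup\Omega=\mathcal N^+$, so that $|J|\le k$. Choose also a set $T\subseteq\Omega$ containing $k$ neurons from each layer. We modify each admissible pair as follows.

- Obtain $\sigma'$ from $\sigma$ by making $J$ inactive and $T$ active.
- Remove $J\cup T$ from $I$. Then remove $2k$ further elements, deepest layers first, or all of them if fewer remain. Finally add $J$, obtaining $I'$.

The pattern $\sigma'$ is live. We have $|I'|\le\max\{|I|-k,k\}\le n$, and
$$
|I'_{>l}|\le\max\{|I_{>l}|-k,\ k\}\le\max\{|S_l\setminus I|-k,\ k\}\le|S'_l\setminus I'|.
$$
So $(\sigma',I')$ is admissible.

The original pair is determined by the new pair, the original data on $J\cup T$, and the further elements removed. Each new pair thus has at most $4^{k(L+1)}(N+1)^{2k}=2^{O(w^{0.52})}$ preimages. Lemmas 12 and 13, followed by averaging over $u$, give
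$$
\mathbb EB_j\ge2^{-O(w^{0.52})}\,\mathbb EA^+.
$$
On the other hand, $B_j\le2^N$ and $N\le w^{1.01}$. Corollary 11 therefore gives
$$
\mathbb EB_j\le2^{Lw^{0.98}}\mathbb Es+2^NL\exp(-w^{13/12}/4)\le2^{Lw^{0.98}+1}\,\mathbb Es.
$$
Hence
$$
\mathbb EA^+\le2^{2Lw^{0.98}}\,\mathbb Es, \tag{12}
$$
which proves (10).

For (11), let $m=\min\{n,\lfloor w/8\rfloor\}$. Restricting $f$ to $m$ input coordinates gives a Gaussian network and cannot increase $\mu$. Lemma 16, applied to both $s$ and $t$, gives
$$
\log\mathbb E\mu\ge\log\Big(4^{-m}\binom Nm\Big)\ge m\log\frac{wL}{4m}\ge m\log(2L). \tag{13}
$$
If $n\le w^{0.995}$, then (13) gives $\log\mathbb E\mu\ge cn\log w$, while the logarithmic loss in (10) is $O(n)$. Otherwise $\log\mathbb E\mu\ge cw^{0.995}$, while the loss is $O(w^{0.99})$. This proves the first inequality in (11).

Finally, $\log\mathbb EA\le\log\mathbb E\mu+Cm$. For $n\le w/8$ this follows from Lemma 16. For larger $n$ it follows from (12) and $A\le2^wA^+$. Together with $R\le A$ and (13), this proves the second inequality. ∎

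## 5 Discussion

For the networks covered by Theorems 14 and 17, the pruned monomial count reflects an intrinsic property of the function. Cancelling common factors, or choosing an unrelated polyhedral subdivision, cannot improve its leading exponent. This holds with high probability in the tapered case and at the level of expectations in the constant-width case. Example 15 shows that, in high input dimension, the invariant detects an effect of depth that does not come from additional linear regions.

**Limitations.** Theorem 17 compares expectations, and rare networks can contribute substantially to an expectation. We have not proved a high-probability version outside the range of Theorem 14. Our error terms are not optimized, and the estimates become informative only at widths far beyond the reach of symbolic computation. The results concern exact representations of scalar functions on all of $\mathbb R^n$. Theorem 10 applies to trained networks that satisfy its hypotheses, but we do not show that training preserves incoherence or the abundance of anchored patterns.

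**Future Directions.** A first question is whether $\hat\mu/\mu$ is typically bounded by a polynomial in $N$, in every input dimension. A second is whether incoherence in Theorem 10 can be replaced by general position, once one may choose on which side of each wall to stand. A positive answer would extend rigidity from random weights to almost all weights. Finally, the wall argument suggests an analogue of Proposition 8 over larger alphabets, which could determine the monomial complexity of maxout networks.
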